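# On the spectral distribution of high-order join tensors with applications to LCM tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A join tensor of dimension $n$ and order $d$ has $n(d-1)^{n-1}$ complex eigenvalues, counted with algebraic multiplicity. We determine their limiting distribution as $d\to\infty$ with the underlying set and function fixed. The limit is a purely atomic measure on the Riemann sphere. Its finite atoms are given by Möbius inversion, its masses are probabilities attached to planar random walks, and we also find the distribution of the exponential rates at which the atoms are approached. For the LCM tensor on $\{1,\ldots,n\}$, $n\ge2$, the atoms are $0$, $\infty$ and $\prod_{p\le n}(1-p)$. If first $d\to\infty$ and then $n\to\infty$, the quantity $\log|\lambda|/((d-1)\log n)$ for a random eigenvalue $\lambda$ of the LCM tensor has a limit law expressed by Dickman's function.

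**AMS classification:** 15A69; 15A18; 06A12; 11N25

## 1. Introduction

The theory of GCD and LCM matrices goes back to Smith's determinant [22], and their lattice-theoretic versions are known as meet and join matrices. Ilmonen, Haukkanen, and Merikoski [13] bounded the eigenvalues of these matrices, and Hilberdink and Pushnitski [9] obtained spectral asymptotics for a family of LCM matrices. For the corresponding tensors, hyperdeterminants were evaluated by Haukkanen [8] and Luque [18], while Ilmonen [12] localized the eigenvalues, in the sense of Qi [21] and Lim [17], of meet tensors.

Kaarnioja [14] constructed explicit decompositions of join tensors and used them to compare the dominant eigenvalue of the LCM tensor

$$A_{i_1,\ldots,i_d}=\operatorname{lcm}(i_1,\ldots,i_d),\qquad i_1,\ldots,i_d\in\{1,\ldots,n\},$$

with a Gerschgorin bound for increasing order. Hakula, Ilmonen, and Kaarnioja [7] computed extremal eigenvalues of GCD and LCM tensors, and they reported that real eigenvalues of odd-order GCD tensors appear to gather near integers. These works give inclusion regions and individual eigenvalues. In this paper we ask where the bulk of the spectrum of a join tensor lies when the order is large.

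Complete spectra are known for few tensors. The closest result that we know is due to Cooper and Dutle [5], who factored the characteristic polynomial of the all-ones tensor (the join tensor of the function $1$) and described its spectrum by a random walk whose steps are roots of unity. Breiding and Bürgisser [4] found an eigenvalue distribution for random polynomial systems, using a different notion of eigenvalue. We are not aware of an earlier limit law for the spectra of general join tensors, or of GCD or LCM tensors.

Our starting point is that the linear forms and coefficients in the polyadic decomposition of [14] no longer depend on $d$ once $d\ge n$. We prove that, for every fixed finite subset of a join semilattice and every fixed complex-valued function, the eigenvalue distribution converges as $d\to\infty$ to an explicit measure with at most $n+1$ atoms (Theorem 4.3). For instance, in the LCM tensor with $n=3$, asymptotically one sixth of the eigenvalues tend to $2$, one third tend to $0$, and one half tend to infinity. For the LCM tensor we then let $n$ grow and show that

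$$\lim_{n\to\infty}\lim_{d\to\infty}\frac{\#\{\lambda:|\lambda|\le n^{\sigma(d-1)}\}}{n(d-1)^{n-1}}=\begin{cases}0,&0<\sigma\le\frac12,\\ \rho\big(\frac1{2\sigma-1}\big),&\sigma>\frac12,\end{cases}$$

where $\rho$ is Dickman's function (Theorem 5.4).

Several ideas in the proofs have predecessors. In one variable, the zeros of a sum of high powers accumulate where the dominant terms have equal modulus, as in the theorem of Beraha, Kahane, and Weiss [1]. We construct eigenvectors from a hierarchy of such ties and prove that they account for almost the whole spectrum. The probabilities that arise extend the Rayleigh–Kluyver theorem on planar walks (see Bernardi [2]). They resemble the volumes of branched polymers studied by Kenyon and Winkler [15] and by Mészáros and Postnikov [20], with the defining inequalities reversed. The estimates for LCM tensors adapt methods from the theory of Dirichlet polynomials [3, 16].

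Section 2 fixes the notation. Section 3 contains the probabilistic identities, and the limit law for join tensors is proved in Section 4. GCD and LCM tensors are treated in Section 5, and Section 6 contains concluding remarks.

## 2. Notations and preliminaries

We write $m=d-1$ and $[n]=\{1,\ldots,n\}$. The unit circle is denoted by $\mathbb T$, and tori carry the Haar probability measure. A nonzero polynomial vanishes only on a null subset of a torus.

### 2.1. Join tensors

Let $(P,\preceq,\vee)$ be a join semilattice, $S=\{s_1,\ldots,s_n\}\subset P$, and $f\colon P\to\mathbb C$. The order $d$ join tensor $[S_d]_f$ has the entries $f(s_{i_1}\vee\cdots\vee s_{i_d})$. Meet tensors are included by reversing the order. Let $S^\vee$ be the finite poset of joins of nonempty subsets of $S$, with Möbius function $\mu_{S^\vee}$. For $y\in S^\vee$ and $x\in\mathbb C^n$, put

$$c_y=\sum_{y'\succeq y}\mu_{S^\vee}(y,y')f(y'),\qquad L_y(x)=\sum_{i:\,s_i\preceq y}x_i .$$

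**Theorem 2.1** (cf. [14, Theorem 3.1]). *If $d\ge n$, then the form associated with $[S_d]_f$ is $\sum_{y\in S^\vee}c_yL_y(x)^d$.*

The forms $L_y$ are distinct, and $L_y$ is a coordinate exactly when $y$ is a minimal element of $S$. Put $\ell_i(x)=x_i$ for $i\in[n]$. Let $\ell_{n+1},\ldots,\ell_N$ be those $L_y$ that have at least two terms and satisfy $c_y\ne0$, and let $E=[N]$. Then

$$[S_d]_f\,x^d=\sum_{e\in E}a_e\ell_e(x)^d,\qquad a_e\neq0\ \text{ for }e>n, \tag{1}$$

where, for $i\in[n]$,

$$a_i=\begin{cases}c_{s_i},&\text{if $s_i$ is minimal in }S,\\0&\text{otherwise.}\end{cases}\tag{2}$$

We call $(\ell_e)_{e\in E}$ the *arrangement of* $(S,f)$.

### 2.2. Tensor eigenvalues

An eigenpair of a tensor $A$ is a point $([x],\lambda)\in\mathbb P^{n-1}\times\mathbb C$ such that $Ax^{m}=\lambda x^{[m]}$. Here $(Ax^m)_i=\sum A_{i,i_2,\ldots,i_d}x_{i_2}\cdots x_{i_d}$ and $x^{[m]}=(x_i^m)_{i=1}^n$. If linear forms are identified with their coefficient vectors, then for the tensor (1) this equation reads

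$$G_\lambda(x):=\sum_{e\in E}a_e\ell_e(x)^m\ell_e-\lambda\sum_{i\in[n]}\ell_i(x)^m\ell_i=0. \tag{3}$$

The eigenvalues are the roots of the resultant $\operatorname{Res}(\lambda x^{[m]}-Ax^m)$, which is a monic polynomial of degree $nm^{n-1}$ in $\lambda$ [21]. We always count them with their multiplicities as roots. The probability measure that gives each eigenvalue of $[S_d]_f$ the weight $1/(nm^{n-1})$ is denoted by $\nu_d$.

We use three standard properties of the resultant of $n$ forms of degree $m$ in $n$ variables [6, 10].

- It is homogeneous of degree $m^{n-1}$ in the coefficients of each form.
- An invertible linear recombination of the forms multiplies it by a nonzero constant.
- If the system splits into systems $G'$ and $G''$ in disjoint sets of $n'$ and $n''$ variables, then it equals $\operatorname{Res}(G')^{m^{n''}}\operatorname{Res}(G'')^{m^{n'}}$.

**Lemma 2.2.** *The multiplicity of an eigenvalue $\lambda_0$ is at least the number of isolated eigenpairs of the form $([x],\lambda_0)$.*

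*Proof.* Consider all $n$-tuples of forms of degree $m$ in place of $Ax^m$. Requiring that two distinct points $[x],[x']$ be eigenvectors for $\lambda$ imposes $2n$ independent affine conditions, whereas $([x],[x'],\lambda)$ varies in dimension $2n-1$. Hence the tuples for which every eigenvalue has just one eigenvector are dense (cf. [11]). An isolated zero of $n$ holomorphic functions of $n$ variables persists under small perturbations. Thus $k$ isolated eigenpairs give $k$ distinct eigenvalues near $\lambda_0$ for suitable arbitrarily small perturbations. The claim follows from the continuity of roots. ∎

### 2.3. Arrangements and random bases

An *arrangement* on an $n$-dimensional complex space $X$ is a finite family $(\ell_e)_{e\in E}$ of nonzero, pairwise nonproportional linear forms that span $X^*$. For $I\subset E$, let $V(I)$ be the span of the forms indexed by $I$. We call $I$ a *basis* if these forms are a basis of $X^*$, and a *circuit* if they are minimally dependent. A circuit has at least three elements. The arrangement is *connected* if $V(I)\cap V(E\setminus I)\ne0$ whenever $\emptyset\neq I\subsetneq E$.

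**Definition 1.** Let $t\in\mathbb R^E$ and let $B$ be a basis. Choose $\theta\in\mathbb T^B$ at random and define $x$ by $\exp(t_e)\ell_e(x)=\theta_e$ for $e\in B$. We put

$$p_B(t)=\Pr\big(\exp(t_g)|\ell_g(x)|<1\text{ for all }g\notin B\big),\qquad q_e(t)=\sum_{B\ni e}p_B(t).$$

For $J\subset E$ with indicator vector $\mathbf 1_J$ and $r>0$, we put

$$Q_J(r)=\sum_{e\in J}q_e(\mathbf 1_J\log r)=\sum_B|B\cap J|\,p_B(\mathbf 1_J\log r).$$

Each $\ell_g(x)$ with $g\notin B$ is the endpoint of a planar random walk with at least two steps. Its modulus has no atoms, because a linear form in $\theta$ that has constant modulus on a set of positive measure has at most one nonzero coefficient. Hence $p_B$, $q_e$ and $Q_J$ are continuous.

We call $J$ *admissible* if no two-dimensional subspace of $X^*$ contains two forms indexed by $J$ and two indexed by $E\setminus J$. Singletons are admissible. In the arrangement of $(S,f)$ every $J\subset[n]$ is admissible, since the span of $x_i$ and $x_j$ contains only one further nonzero form with coefficients in $\{0,1\}$.

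## 3. Identities for random bases

Fix an arrangement and a set $J\subset E$. On $X\times\mathbb C^*$ define

$$h_e(x,z)=\begin{cases}z\,\ell_e(x),&e\in J,\\ \ell_e(x),&e\notin J.\end{cases}\tag{4}$$

A set $T\subset E$ with $|T|=n+1$ is called *mixed* if $V(T)=X^*$ and its unique circuit $C$ meets both $J$ and $E\setminus J$. Let $\sum_{e\in T}\gamma_e\ell_e=0$ be the relation supported on $C$. The equations $h_e=\theta_e$, $e\in T$, give

$$z=-W/W',\qquad W=\sum_{e\in T\cap J}\gamma_e\theta_e,\qquad W'=\sum_{e\in T\setminus J}\gamma_e\theta_e,$$

and they then determine $x$. Thus $(h_e)_{e\in T}$ is a birational map. For random $\theta\in\mathbb T^T$, let $p_T(r_1,r_2)$ be the probability that the solution satisfies $r_1<|z|<r_2$ and $|h_g|<1$ for all $g\notin T$.

**Lemma 3.1.** *Let $J$ be admissible and $T$ mixed. Then $|z|$ has no atoms, and $|h_g|\ne1$ almost surely for every $g\notin T$.*

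*Proof.* The sums $W$ and $W'$ are independent and one of them has at least two terms. This gives the first claim.

Suppose that $|h_g|=1$ with positive probability. By real analyticity, this holds wherever $h_g$ is defined on the torus. The substitution $(x,z)\mapsto(zx,1/z)$ exchanges the roles of $J$ and $E\setminus J$, so we may assume that $g\notin J$. Fix $b\in C\cap J$ and write $\ell_g=\sum_{e\in T}\delta_e\ell_e$ with $\delta_b=0$. With $U=\sum_{e\in T\cap J}\delta_e\theta_e$, we have

$$h_g=\sum_{e\in T\setminus J}\Big(\delta_e-\gamma_e\frac UW\Big)\theta_e .$$

For almost every value of the variables in $T\cap J$, exactly one of these coefficients is nonzero, and it has modulus one.

If $U=0$, then $\ell_g$ is proportional to some $\ell_e$, which is impossible. Hence $U/W$ is nonconstant, since $W$ involves $\theta_b$ and $U$ does not. It follows that $C\setminus J$ is a single element $e$, that $\delta$ vanishes on the rest of $T\setminus J$, and that $|\delta_eW-\gamma_eU|=|W|$ on the torus.

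Let $w_i$ and $w_i'$ be the coefficients of the nonproportional forms $W$ and $\delta_eW-\gamma_eU$. Comparing Fourier coefficients gives $w_i\overline{w_j}=w_i'\overline{w_j'}$ for $i\ne j$. Since $W$ has at least two terms, both forms have the support $C\cap J$. If this set had three or more elements, all the ratios $w_i'/w_i$ would be equal. Therefore $|C\cap J|=2$ and $\ell_g\in V(C)$. The plane $V(C)$ then contradicts admissibility. ∎

The next proposition is proved with equivariant differential forms in the manner of [19]. Part (i) is the counterpart of the invariance lemma for branched polymers [15, 20].

**Proposition 3.2.** *The following hold for every arrangement.*

(i) *$\sum_Bp_B(t)=1$ for all $t\in\mathbb R^E$.*

(ii) *The integral of $\sum_eq_e(t)\,\mathrm dt_e$ along a polygonal path depends only on the endpoints.*

(iii) *If $J$ is admissible and $0<r_1<r_2$, then*

$$Q_J(r_2)-Q_J(r_1)=\sum_{T\text{ mixed}}p_T(r_1,r_2).$$

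*Proof.* Let $\phi$ be a smooth nonincreasing function that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$, and let $\varepsilon>0$. On $X\times\mathbb C^E$, with coordinates $w_e=t_e+\mathrm i\vartheta_e$ in the second factor, put

$$h_e=\exp(w_e)\ell_e(x),\qquad\phi_e=\phi(\varepsilon^{-1}\log|h_e|),\qquad\omega_e=-\frac1{2\pi}\,\mathrm d\phi_e\wedge\mathrm d\arg h_e .$$

Then $\omega_e$ is a smooth closed real $(1,1)$-form. It is the pullback under $h_e$ of a rotation-invariant probability measure on the annulus $|\log|h||\le\varepsilon$. Consider the forms of mixed degree

$$\Theta=\prod_{g\in E}(\phi_g+\omega_g),\qquad\Theta^e=\omega_e\prod_{g\ne e}(\phi_g+\omega_g).$$

Their supports are proper over $\mathbb C^E$, so they can be integrated over $X$.

Let $\xi$ generate the flow $x\mapsto\exp(2\pi\mathrm is)x$, and let $\eta_e=2\pi\,\partial/\partial\vartheta_e$. We have $\iota_\xi\omega_e=\iota_{\eta_e}\omega_e=\mathrm d\phi_e$. The derivation $\mathrm d-\iota_\xi$ therefore annihilates each $\phi_g+\omega_g$, and

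$$(\mathrm d-\iota_\xi)\Theta=0,\qquad(\mathrm d-\iota_\xi)\Theta^e=-\mathrm d\phi_e\prod_{g\ne e}(\phi_g+\omega_g)=-\iota_{\eta_e}\Theta .$$

Integration over $X$ commutes with $\mathrm d$ and $\iota_{\eta_e}$, and it annihilates the image of $\iota_\xi$.

The degree zero parts of $\int_X\Theta$ and $\int_X\Theta^e$ are $\sum_Bp_B^\varepsilon$ and $q_e^\varepsilon=\sum_{B\ni e}p_B^\varepsilon$, where

$$p_B^\varepsilon(t)=\int_X\prod_{e\in B}\omega_e\prod_{g\notin B}\phi_g .$$

These functions do not depend on $\vartheta$, take values in $[0,1]$, and converge pointwise to $p_B$ as $\varepsilon\to0$. The degree two part of $\int_X\Theta$ is a real $(1,1)$-form $\Omega$ on $\mathbb C^E$. We obtain

$$\mathrm d\sum_Bp_B^\varepsilon=0,\qquad\frac{\partial q_e^\varepsilon}{\partial t_g}=2\pi\,\Omega\Big(\frac\partial{\partial t_g},\frac\partial{\partial\vartheta_e}\Big).\tag{5}$$

The first identity shows that $\sum_Bp_B$ is constant. Take $t$ large on one basis $B_0$ and zero elsewhere. The inequalities $|h_e|\le1$, $e\in B_0$, then force $|h_g|<1$ for $g\notin B_0$, so $p_{B_0}=1$ and the other $p_B$ vanish. This proves (i).

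Since $\Omega$ is real and of type $(1,1)$, the last expression in (5) is symmetric in $e$ and $g$. Hence $\sum_e q_e^\varepsilon\,\mathrm dt_e$ is closed, and (ii) follows by dominated convergence.

For (iii), restrict to $w=\mathbf 1_J\log z$, so that the $h_e$ become the functions (4). Sum the second identity in (5) over $e,g\in J$ and integrate over $r_1<|z|<r_2$. This gives

$$\sum_{e\in J}\Big(q_e^\varepsilon(\mathbf 1_J\log r_2)-q_e^\varepsilon(\mathbf 1_J\log r_1)\Big)=\sum_{|T|=n+1}\int_{X\times\{r_1<|z|<r_2\}}\prod_{e\in T}\omega_e\prod_{g\notin T}\phi_g .$$

If $T$ is not mixed, the map $(h_e)_{e\in T}$ nowhere has full rank, and its term vanishes. If $T$ is mixed, the map is birational, and the term is an expectation over independent rotation-invariant variables $h_e$, $e\in T$, that concentrate on $\mathbb T$. By Lemma 3.1 and dominated convergence, it tends to $p_T(r_1,r_2)$. ∎

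In particular, $\sum_eq_e(t)=n$, and $Q_J$ is nondecreasing for admissible $J$.

**Remark 1.** For the forms $x_1,\ldots,x_n,\ x_1+\cdots+x_n$ with $n\ge2$, all $n+1$ bases have the same probability at $t=0$. Part (i) then says that a walk of $n$ unit steps ends in the unit disc with probability $1/(n+1)$. This is the Rayleigh–Kluyver theorem.

**Proposition 3.3.**

(i) *For every arrangement and every $J\subset E$, we have $Q_J(r)\to n-\dim V(E\setminus J)$ as $r\to0$.*

(ii) *In the arrangement of $(S,f)$, we have $q_e(0)>0$ for every $e\in E$.*

*Proof.* (i) Let $\kappa=n-\dim V(E\setminus J)$. Every basis satisfies $|B\cap J|\ge\kappa$. If the inequality is strict, there is a $g\notin J$ with $\ell_g\notin V(B\setminus J)$. In Definition 1 we then have $\ell_g(x)=r^{-1}W_1+W_2$, where $W_1$ and $W_2$ do not depend on $r$ and $W_1\ne0$ almost surely. Hence $p_B\to0$, and Proposition 3.2(i) gives the claim.

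(ii) Let $K=\{x:|\ell_g(x)|\le1\text{ for all }g\}$, and call $g$ active at $x$ if $|\ell_g(x)|=1$. If $\ell_e$ has $k$ terms, set these coordinates equal to $1/k$ and the others equal to a small negative number. This gives a point of $K$ at which only $e$ is active.

Suppose that the active set $I\ni e$ at some point of $K$ is independent and that $|I|<n$. After a small perturbation, we may assume that the values $\theta_g=\ell_g(x)$, $g\in I$, are generic in $\mathbb T^I$. On the affine space $Y=\{x:\ell_g(x)=\theta_g,\ g\in I\}$, the forms outside $V(I)$ are then nonconstant and pairwise nonproportional. Hence any two of them are simultaneously active only in real codimension at least two. The set $K\cap Y$ is a convex body in $Y$, so its boundary contains a point with exactly one additional active form, and this form lies outside $V(I)$.

Repeating the step, we reach a point of $K$ whose active set is a basis $B\ni e$. The remaining inequalities are strict, so $p_B(0)>0$. ∎

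## 4. On the spectral distribution of join tensors

The substitution $\lambda=c+z^m$ or $\lambda=z^m$ turns (3) into a linear combination of the powers $h_e^m$. For large $m$, the terms of largest modulus have to cancel among themselves. After passing to the quotient by their span, the same applies to the remaining terms. We first measure the configurations in which this happens and then construct eigenpairs from them.

### 4.1. Chains of circuits

Fix an arrangement and a set $J\subset E$.

**Definition 2.** A *chain* is a sequence $\mathcal C=(C_1,\ldots,C_k)$ of subsets of $E$, each with at least two elements, that has the following properties. With $V_0=0$ and $V_j=V(C_1\cup\cdots\cup C_j)$, the forms in $C_j$ are minimally dependent modulo $V_{j-1}$, and $V_k=X^*$. Moreover, $C_1$ meets both $J$ and $E\setminus J$.

Choose $e_j\in C_j$. Then $B_{\mathcal C}=\bigcup_j(C_j\setminus\{e_j\})$ is a basis, and the ratios

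$$\zeta_e=h_e/h_{e_j},\qquad e\in C_j\setminus\{e_j\},$$

define a rational map $\zeta$ from the $n$-dimensional manifold $\mathbb P(X)\times\mathbb C^*$ to $\mathbb C^n$. Let $U_{\mathcal C}$ be the open set on which, for every $j$,

$$h_{e_j}\ne0,\qquad|h_g|<|h_{e_j}|\quad\text{whenever }g\notin C_j\text{ and }\ell_g\notin V_{j-1}.\tag{6}$$

Let $\Gamma_{\mathcal C}=U_{\mathcal C}\cap\zeta^{-1}(\mathbb T^n)$. At a point of $\Gamma_{\mathcal C}$, the set $C_j$ consists of those $e$ with $\ell_e\notin V_{j-1}$ for which $|h_e|$ is largest. The sets $\Gamma_{\mathcal C}$ are therefore pairwise disjoint. For $0\le r_1<r_2$, define

$$M_{\mathcal C}(r_1,r_2)=\int_{\mathbb T^n}\#\{([x],z)\in\Gamma_{\mathcal C}:\ \zeta=\theta,\ r_1<|z|<r_2\}\,\mathrm d\theta .$$

This number does not depend on the choice of the $e_j$. The critical values of $\zeta$ lie in a proper algebraic subset of $\mathbb C^n$. Thus for almost every $\theta$ the fibre has bounded cardinality and consists of regular points.

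**Lemma 4.1.** *If the arrangement is connected, $J$ is admissible, and $0<r_1<r_2$, then*

$$Q_J(r_2)-Q_J(r_1)\le\sum_{\mathcal C}M_{\mathcal C}(r_1,r_2).$$

*Proof.* We use induction on $n$. For $n=1$ there are no mixed sets, and the left side is zero. In general, group the terms in Proposition 3.2(iii) according to the circuit $C$ of $T$. It suffices to bound the contribution of $C$ by the sum over the chains that begin with $C$.

Fix $e_1\in C$ and put $V=V(C)$. For almost every $\theta\in\mathbb T^C$, the equations $h_e=\theta_e$, $e\in C$, determine $z$ and the functional $u\colon\ell\mapsto\ell(x)$ on $V$. They therefore determine $h_g$ whenever $\ell_g\in V$. Since $\theta\mapsto(u,z)$ is birational, any fixed nonzero $\ell\in V$ satisfies $u(\ell)\ne0$ almost surely. Let $Z_C$ be the set of $\theta$ for which $r_1<|z|<r_2$ and $|h_g|<1$ for all $g\notin C$ with $\ell_g\in V$.

Let $X_\theta\subset X$ be the annihilator of $\ker u$. Its dual is $X^*/\ker u$, and its dimension is $n-\dim V+1<n$. Consider the restrictions to $X_\theta$ of the forms

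$$h_e(\cdot,z),\qquad e\in E'=\{e_1\}\cup\{e:\ell_e\notin V\}.$$

For almost every $\theta$ they form a connected arrangement, as we now verify.

- They are nonzero and span $X_\theta^*$, because $V=\ker u\oplus\mathbb C\ell_{e_1}$.
- The plane spanned by two of the original forms indexed by $E'$ meets $V$ in at most a line. Almost surely it meets $\ker u$ trivially, so the restrictions are nonproportional.
- Let $\emptyset\ne I\subset E'\setminus\{e_1\}$. By connectedness there is a nonzero $\ell\in V(I)\cap V(E\setminus I)$, chosen independently of $\theta$. Almost surely $\ell\notin\ker u$. Its restriction is then a nonzero element of the spans of both $I$ and $E'\setminus I$.

We mark the quantities of this arrangement, with distinguished set $\{e_1\}$, by a superscript $\theta$. The mixed sets with circuit $C$ are the sets $C\cup B'$ for which $B'\cup\{e_1\}$ is a basis of the new arrangement. By rotation invariance, prescribing the phase at $e_1$ does not change the probability of that basis. Conditioning on $\theta$ therefore shows that the contribution of $C$ equals

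$$\int_{Z_C}Q^\theta_{\{e_1\}}(1)\,\mathrm d\theta.\tag{7}$$

If $V=X^*$, the integrand is $1$. Each $\theta\in Z_C$ gives a point of $\Gamma_{(C)}$ with ratios $\theta_e/\theta_{e_1}$, so (7) is at most $M_{(C)}(r_1,r_2)$.

If $V\ne X^*$, connectedness implies that $E'\setminus\{e_1\}$ spans $X_\theta^*$. Proposition 3.3(i) and the induction hypothesis give

$$Q^\theta_{\{e_1\}}(1)\le\sum_{\mathcal C'}M^\theta_{\mathcal C'}(0,1).$$

Every chain $\mathcal C'$ has the form $(\{e_1\}\cup C_2,C_3,\ldots,C_k)$, and then $\mathcal C=(C,C_2,\ldots,C_k)$ is a chain of the original arrangement. Use the same representatives $e_2,\ldots,e_k$ for both chains.

Let $\theta\in Z_C$, and let $([x],z')\in\Gamma^\theta_{\mathcal C'}$ with $|z'|<1$. Then

$$0<|h_{e_2}|=|z'|\,|h_{e_1}|<|h_{e_1}|,$$

and $|h_g|\le|h_{e_2}|$ whenever $\ell_g\notin V$. Together with $\theta\in Z_C$, this gives (6) for $j=1$. The conditions for $j\ge2$ are inherited from $\mathcal C'$. Hence $([x],z)\in\Gamma_{\mathcal C}$.

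The ratios of this point are the numbers $\theta_e/\theta_{e_1}$, $e\in C\setminus\{e_1\}$, together with all the ratios of $\mathcal C'$ except $z'h_{e_1}/h_{e_2}$. Once that last ratio is fixed, $[x]$ determines $z'$, so distinct points have distinct images. By Fubini's theorem,

$$\int_{Z_C}M^\theta_{\mathcal C'}(0,1)\,\mathrm d\theta\le M_{\mathcal C}(r_1,r_2),$$

where the integrand is taken to be zero when $\mathcal C'$ is not a chain for $\theta$. Distinct chains $\mathcal C'$ give distinct chains $\mathcal C$, and summation completes the induction. ∎

### 4.2. Construction of eigenpairs

**Lemma 4.2.** *Let $b_{e,m}(z)$ be holomorphic on $r_1<|z|<r_2$, and suppose that they converge locally uniformly to nonzero constants $b_e$ as $m\to\infty$. Then the equation*

$$\sum_{e\in E}b_{e,m}(z)\,h_e(x,z)^m\,\ell_e=0\tag{8}$$

*has at least $\big(\sum_{\mathcal C}M_{\mathcal C}(r_1,r_2)-o(1)\big)m^n$ isolated solutions $([x],z)$ with $r_1<|z|<r_2$.*

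*Proof.* Consider the part of $\Gamma_{\mathcal C}$ on which $r_1<|z|<r_2$ and $\zeta$ is regular. It is mapped to $\mathbb T^n$ by a local diffeomorphism, and the pullback of the Haar measure has total mass $M_{\mathcal C}(r_1,r_2)$. Up to an arbitrarily small loss of mass, we may replace this part by finitely many disjoint compact sets $K$, each mapped homeomorphically onto a product of closed arcs.

Do this for all chains. Give the sets $K$ pairwise disjoint neighbourhoods on which $\zeta$ is biholomorphic and which are relatively compact in $U_{\mathcal C}\cap\{r_1<|z|<r_2\}$.

On one such neighbourhood, expand (8) in the basis $B_{\mathcal C}$ and consider the coefficient of $\ell_e$, where $e\in C_j\setminus\{e_j\}$. The forms in $V_{j-1}$ do not contribute to it. Within $C_j$, only $\ell_e$ and $\ell_{e_j}$ contribute, both with nonzero coefficients. By (6), every other term is exponentially small compared with $h_{e_j}^m$. After division by $b_{e,m}h_{e_j}^m$, the system becomes

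$$\zeta_e^m=k_e+\varepsilon_{e,m},\qquad e\in B_{\mathcal C},$$

where the $k_e$ are nonzero constants and the holomorphic functions $\varepsilon_{e,m}$ tend to zero uniformly.

The system $\zeta_e^m=k_e$ has $(\operatorname{vol}\zeta(K)+o(1))m^n$ solutions $\zeta^0$ whose phases lie in $\zeta(K)$, and their moduli tend to one. Around each of them substitute $\zeta_e=\zeta_e^0\exp(v_e/m)$ with $|v_e|\le1$. For large $m$, these small polydiscs are disjoint and lie in the chart. In each of them the equations are

$$\exp(v_e)-1=\varepsilon_{e,m}/k_e .$$

By Rouché's theorem in several variables, they have exactly one solution there once $m$ is large, uniformly in $\zeta^0$. Summing over $K$ proves the lemma. ∎

### 4.3. The limit law

**Theorem 4.3.** *Let $(P,\preceq,\vee)$ be a join semilattice, $S=\{s_1,\ldots,s_n\}$ a finite subset of $P$, and $f$ a complex-valued function on $P$. Define $a_1,\ldots,a_n$ by (2), put $J_c=\{i\in[n]:a_i=c\}$, and let $q_e$ and $Q_J$ refer to the arrangement of $(S,f)$. As $d\to\infty$ with $S$ and $f$ fixed, the eigenvalue distribution $\nu_d$ of $[S_d]_f$ satisfies the following.*

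(i) *For $c\in\{a_1,\ldots,a_n\}$ and $0<r<1$,*

$$\nu_d\{|\lambda-c|<r^{d-1}\}\to Q_{J_c}(r)/n .$$

(ii) *For $R>1$,*

$$\nu_d\{|\lambda|>R^{d-1}\}\to1-Q_{[n]}(R)/n .$$

(iii) *The measures $\nu_d$ converge weakly on the Riemann sphere to*

$$\frac1n\sum_{i=1}^nq_i(0)\,\delta_{a_i}+\frac1n\sum_{e>n}q_e(0)\,\delta_\infty ,$$

*and all the numbers $q_e(0)$ are positive.*

*Proof.* We first prove the lower bounds

$$\liminf_{d\to\infty}\nu_d\{r_1^m<|\lambda-c|<r_2^m\}\ge\frac{Q_{J_c}(r_2)-Q_{J_c}(r_1)}n,\qquad0<r_1<r_2<1,\tag{9}$$

$$\liminf_{d\to\infty}\nu_d\{r_1^m<|\lambda|<r_2^m\}\ge\frac{Q_{[n]}(r_2)-Q_{[n]}(r_1)}n,\qquad1<r_1<r_2.\tag{10}$$

Assume first that the arrangement is connected. For (9), take $J=J_c$ and $\lambda=c+z^m$. Equation (3) takes the form (8), with

$$b_{e,m}=\begin{cases}-1,&e\in J_c,\\ a_e-c-z^m,&e\in[n]\setminus J_c,\\ a_e,&e>n.\end{cases}$$

For (10), take $J=[n]$ and $\lambda=z^m$. Then $b_{e,m}=a_ez^{-m}-1$ for $e\le n$, and $b_{e,m}=a_e$ for $e>n$.

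In both cases $J$ is admissible and the coefficients converge to nonzero constants. Lemmas 4.1 and 4.2 provide at least $(Q_J(r_2)-Q_J(r_1)-o(1))m^n$ isolated solutions. The map $z\mapsto\lambda$ is an $m$-fold covering of annuli, so Lemma 2.2 gives (9) and (10).

If the arrangement is disconnected, it splits into connected arrangements on disjoint sets of coordinates, because it contains all the coordinate forms. The system (3) splits accordingly. The argument just given uses only the representation (1) with distinct $0$–$1$ forms, so it applies to each block. By the product formula for resultants, $n\nu_d$ is additive over the blocks. The probabilities $p_B$ factor over the blocks, so $Q_J$ is additive too. Thus (9) and (10) hold in general.

Next we consider the eigenvalue $c$ itself. The map $G_c$ takes values in $V(E\setminus J_c)$, whose codimension we denote by $\kappa$. After an invertible recombination, $\kappa$ components of $G_\lambda$ are therefore divisible by $\lambda-c$. It follows that $\nu_d\{c\}\ge\kappa/n$. Combining this with (9) and Proposition 3.3(i), we get

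$$\liminf_{d\to\infty}\nu_d\{|\lambda-c|<r^m\}\ge Q_{J_c}(r)/n.\tag{11}$$

For $r>n$, the inequalities $|x_i|\le1/r$ force $|\ell_e(x)|<1$ for all $e>n$. Hence $Q_{[n]}(r)=n$, and (10) yields

$$\liminf_{d\to\infty}\nu_d\{|\lambda|>R^m\}\ge1-Q_{[n]}(R)/n.\tag{12}$$

Finally, let $r<r'<1<R'<R$, and let $c$ run through the distinct values of $a_1,\ldots,a_n$. For large $m$, the sets

$$\{|\lambda-c|<r^m\},\quad\{r^m<|\lambda-c|<(r')^m\},\quad\{(R')^m<|\lambda|<R^m\},\quad\{|\lambda|>R^m\}$$

are pairwise disjoint. Their lower bounds (9)–(12) add up to

$$1+\frac1n\Big(\sum_cQ_{J_c}(r')-Q_{[n]}(R')\Big).$$

This tends to $1$ as $r',R'\to1$, by continuity and the identity $\sum_cQ_{J_c}(1)=Q_{[n]}(1)$. Since $\nu_d$ has total mass one, the bounds (11) and (12) are limits. This proves (i) and (ii).

Part (iii) follows on letting $r,R\to1$ and using $\sum_eq_e(0)=n$. The positivity is Proposition 3.3(ii). ∎

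**Remark 2.** The numbers $q_e$ depend on $f$ only through the set of vanishing coefficients $c_y$. Apart from this, the values of $f$ affect only the positions of the finite atoms.

**Remark 3.** For the all-ones tensor with $n\ge2$, the theorem and Remark 1 give the mass $n/(n+1)$ at $0$ and the mass $1/(n+1)$ at $\infty$. This agrees with the limit of the exact formula in [5].

## 5. Applications to GCD and LCM tensors

Throughout this section, $S=\{1,\ldots,n\}$ with $n\ge2$, $f(k)=k$, and $H=\operatorname{lcm}(1,\ldots,n)$. The letter $p$ without a subscript denotes a prime.

### 5.1. Cluster points of the spectrum

**Corollary 5.1.** *For fixed $n\ge2$ and $d\to\infty$, the limiting eigenvalue distribution of the LCM tensor has exactly three atoms, namely $0$, $\infty$ and $\prod_{p\le n}(1-p)$.*

*Proof.* The set $S^\vee$ consists of all divisors of $H$, and

$$c_y=\sum_{k\mid H/y}\mu(k)\,yk=y\prod_{p\mid H/y}(1-p)\ne0 .$$

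The only minimal element of $S$ is $1$. The claim follows from Theorem 4.3(iii). ∎

**Corollary 5.2.** *For fixed $n\ge2$ and $d\to\infty$, the atoms of the limiting eigenvalue distribution of the GCD tensor on $S$ are exactly $0$, $\infty$, and the values $\varphi(k)$ of Euler's function for $n/2<k\le n$. The mass at $\infty$ is at most $1/2$.*

*Proof.* For the reversed divisibility order, we have $S^\vee=S$, $c_k=\varphi(k)$ and $L_k=\sum_{k\mid i}x_i$. The minimal elements are the integers $k>n/2$. There are $\lfloor n/2\rfloor$ forms other than coordinates, and each has $q_e(0)\le1$. ∎

Corollary 5.2 is in line with the clustering near integers reported in [7]. That observation concerns real eigenvalues in high dimension, however, and is not implied by the corollary.

**Example 1.** For $n=3$, the arrangement of the LCM tensor consists of

$$x_1,\quad x_2,\quad x_3,\quad x_1+x_2,\quad x_1+x_3,\quad x_1+x_2+x_3 .$$

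Up to sign, these are the six differences of the four quantities $0$, $x_2$, $x_2+x_1$, $x_2+x_1+x_3$. By symmetry, $q_e(0)=1/2$ for every $e$, and

$$\nu_d\to\tfrac16\delta_2+\tfrac13\delta_0+\tfrac12\delta_\infty .$$

For the GCD tensor with $n=3$, the arrangement is that of Remark 1, and $\nu_d\to\frac14(\delta_0+\delta_1+\delta_2+\delta_\infty)$.

### 5.2. Growth of the eigenvalues of LCM tensors

Let $P^+(i)$ be the largest prime factor of $i$, with $P^+(1)=1$. Dickman's function is the continuous function defined by $\rho(v)=1$ for $0\le v\le1$ and $v\rho'(v)=-\rho(v-1)$ for $v>1$. It tends to zero at infinity. For fixed $u>0$, the proportion of $i\le n$ with $P^+(i)\le n^u$ tends to $\rho(1/u)$ [23].

Let $\mathcal P(i)$ be the set of prime powers that exactly divide $i$. We use the standard facts that $\max_{i\le n}|\mathcal P(i)|=O(\log n/\log\log n)$ and that the mean of $|\mathcal P(i)|$ over $i\le n$ is $O(\log\log n)$ [23].

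The arrangement of the LCM tensor consists of the coordinates and the forms

$$L_y(x)=\sum_{i\le n,\ i\mid y}x_i,\qquad y\mid H .$$

We shall see that, when all these forms are bounded by one, the natural size of $x_i$ is about $(nP^+(i))^{-1/2}$. The upper estimate uses a mixed-norm argument of Bohnenblust–Hille type [3]. The lower estimate uses random coefficients, as in the Kahane–Salem–Zygmund method (cf. [16]).

**Lemma 5.3.** *Let $0<u<1$ and $r\ge1$, and suppose that $x\in\mathbb C^n$ satisfies $|L_y(x)|\le1$ for all $y\mid H$. Let $I$ be the set of $i\le n$ such that*

$$|x_i|\ge1/r,\qquad P^+(i)>n^u,\qquad|\mathcal P(i)|\le\sqrt{\log n}.$$

*Then $|I|\le r\,n^{(1-u)/2+o(1)}$ as $n\to\infty$, uniformly in $x$ and $r$.*

*Proof.* Introduce a variable $v_b$ for each prime power $b\le n$, and put

$$\Pi(v)=\sum_{i\le n}x_i\prod_{b\in\mathcal P(i)}v_b .$$

This polynomial is multi-affine. Its degree is at most $k=\max_{i\le n}|\mathcal P(i)|$, and $C^k=n^{o(1)}$ for every constant $C>1$.

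Let $\Sigma$ be the convex set defined by $1\ge v_p\ge v_{p^2}\ge\cdots\ge0$ for all $p$. Given $v\in\Sigma$, choose a random $y\mid H$ with independent prime exponents and $\Pr(b\mid y)=v_b$. Then $\Pi(v)=\mathbb E\,L_y(x)$, so $|\Pi|\le1$ on $\Sigma$.

Put $\delta=1/(2\log_2n)$. Every real $v$ with all $|v_b|\le\delta$ is a difference of two points of $\Sigma$. Indeed, if $p^K$ is the largest power of $p$ not exceeding $n$, set $v^-_{p^j}=(2K-2j+1)\delta$; then both $v^-$ and $v^-+v$ lie in $\Sigma$. Thus every complex $v$ with all $|v_b|\le\delta$ can be written as $v^1-v^2+\mathrm iv^3-\mathrm iv^4$ with $v^j\in\Sigma$.

The polynomial $\tau\mapsto\Pi(\sum_j\tau_jv^j)$ is bounded by one on $[0,1/4]^4$. By Bernstein's growth inequality, a polynomial of degree at most $k$ that is bounded by one on $[0,1/4]$ is bounded by $C^k$ on the closed unit disc, with $C$ absolute. Applying this in each of the four variables gives

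$$|\Pi(v)|\le n^{o(1)}\quad\text{whenever all }|v_b|\le\delta.\tag{13}$$

For $i\in I$, let $b(i)\in\mathcal P(i)$ be the power of $P^+(i)$. By considering a random subset, we find a set $\mathcal U$ of prime powers such that

$$I'=\{i\in I:\mathcal P(i)\cap\mathcal U=\{b(i)\}\}$$

has at least $2^{-k}|I|$ elements. The part of $\Pi$ of degree one in the variables from $\mathcal U$ has the form $\sum_{b\in\mathcal U}v_b\Pi_b$, where the $\Pi_b$ depend only on the other variables. By Cauchy's estimate, it also satisfies (13). Choose the phases of the $v_b$, $b\in\mathcal U$, to align the terms, and average over the torus of radius $\delta$ in the other variables. This gives

$$\delta\sum_{b\in\mathcal U}\|\Pi_b\|_1\le n^{o(1)} .$$

Each monomial of $\Pi_b^2$ arises from at most $4^k$ ordered pairs of monomials of $\Pi_b$. Hence $\|\Pi_b\|_4^4\le4^k\|\Pi_b\|_2^4$, and Hölder's inequality yields $\|\Pi_b\|_2\le2^k\|\Pi_b\|_1$. If $N_b$ is the number of $i\in I'$ with $b(i)=b$, then Parseval's identity gives

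$$\delta\|\Pi_b\|_2\ge N_b^{1/2}\,r^{-1}\delta^{\sqrt{\log n}} .$$

Since $\delta^{-\sqrt{\log n}}=n^{o(1)}$, it follows that $\sum_bN_b^{1/2}\le r\,n^{o(1)}$. Finally, $N_b\le n^{1-u}$, so

$$2^{-k}|I|\le\sum_bN_b\le n^{(1-u)/2}\sum_bN_b^{1/2}\le r\,n^{(1-u)/2+o(1)} .\qquad∎$$

**Theorem 5.4.** *Let $\nu_{d,n}$ be the eigenvalue distribution of the order $d$ LCM tensor on $\{1,\ldots,n\}$. For $n\ge2$ and $\sigma>0$, the limit*

$$F_n(\sigma)=\lim_{d\to\infty}\nu_{d,n}\{|\lambda|\le n^{\sigma(d-1)}\}$$

*exists, and*

$$\lim_{n\to\infty}F_n(\sigma)=F(\sigma):=\begin{cases}0,&\sigma\le1/2,\\ \rho\big(1/(2\sigma-1)\big),&\sigma>1/2.\end{cases}$$

*Proof.* By Theorem 4.3(ii), $F_n(\sigma)=Q_{[n]}(n^\sigma)/n$, which is nondecreasing in $\sigma$. We prove a pointwise upper bound and a matching lower bound for the integral.

*Upper bound.* Fix $0<\sigma<1$ and $\max(0,2\sigma-1)<u<1$. Suppose that a basis $B$ has positive probability at $t=\mathbf 1_{[n]}\,\sigma\log n$. Then there is an $x$ with $|L_y(x)|\le1$ for all $y\mid H$ and $|x_i|=n^{-\sigma}$ for all $i\in B\cap[n]$.

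We have $\sigma+(1-u)/2<1$, and only $o(n)$ integers $i\le n$ satisfy $|\mathcal P(i)|>\sqrt{\log n}$. Lemma 5.3 therefore gives $|B\cap[n]|\le(\rho(1/u)+o(1))n$, uniformly in $B$. By Proposition 3.2(i), the same bound holds for $Q_{[n]}(n^\sigma)$. Letting $u$ decrease, we get

$$\limsup_{n\to\infty}F_n(\sigma)\le F(\sigma).\tag{14}$$

*Lower bound.* We restrict to weights with $t_e=0$ for $e>n$, and write $\mathbf 1=\mathbf 1_{[n]}$. Put

$$t_i^*=\tfrac12\log\big(nP^+(i)\big)+2\log\log n,\qquad i\in[n].$$

We claim that, for large $n$ and all $s\ge0$, the basis of coordinate forms satisfies

$$p_{[n]}(t^*+s\mathbf 1)\ge1-1/n.\tag{15}$$

Let $x_i=\exp(-t_i^*-s)\theta_i$ with independent uniform phases $\theta_i$. Divide $[n]$ into the blocks

$$D_j=\{i\le n:2^{j-1}<P^+(i)\le2^j\},\qquad0\le j\le\lceil\log_2n\rceil .$$

For large $n$ there are fewer than $2\log n$ blocks, and $\sum_{i\in D_j}|x_i|^2\le2^{1-j}(\log n)^{-4}$. Hoeffding's inequality, applied to real and imaginary parts, gives for each $y$

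$$\Pr\Big(\Big|\sum_{i\in D_j,\ i\mid y}x_i\Big|\ge\frac1{2\log n}\Big)\le4\exp\big(-2^j(\log n)^2/32\big).$$

The sum depends only on the exponents in $y$ of the primes up to $2^j$. Hence there are at most $(1+\log_2n)^{2^j}$ different sums for the block $D_j$. For large $n$, a union bound over these sums and over $j$ gives a probability below $1/n$. Outside this event, $|L_y(x)|<1$ for all $y$, which proves (15).

Now consider the form $\alpha=\sum_{i\le n}(1-q_i(t))\,\mathrm dt_i$. Its coefficients lie in $[0,1]$, and by Proposition 3.2(ii) its integrals along polygonal paths depend only on the endpoints. It vanishes on the convex set where all $t_i>\log n$, since $p_{[n]}=1$ there. Along the diagonal from $0$ to $(2\log n)\mathbf 1$, its integral is

$$n\log n\int_0^1(1-F_n(\sigma))\,\mathrm d\sigma .$$

Alternatively, we may go from $0$ to $t^*$, then to $t^*+(2\log n)\mathbf 1$, and then to $(2\log n)\mathbf 1$. The first segment contributes at most $\sum_it_i^*$. The second contributes at most $2\log n$ by (15), and the third contributes zero. Therefore

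$$\int_0^1(1-F_n(\sigma))\,\mathrm d\sigma\le\frac1n\sum_{i\le n}\frac12\Big(1+\frac{\log P^+(i)}{\log n}\Big)+o(1).$$

By Dickman's theorem, the summands on the right have the limiting distribution function $F$. The right side thus tends to $\int_0^1(1-F(\sigma))\,\mathrm d\sigma$.

*Conclusion.* By (14), $\max(F_n-F,0)\to0$ in $L^1(0,1)$. We have just shown that $\liminf\int_0^1(F_n-F)\ge0$. Hence $F_n\to F$ in $L^1(0,1)$. Since the $F_n$ are monotone and $F$ is continuous, the convergence holds at every $\sigma\in(0,1)$. For $\sigma\ge1$ it follows from monotonicity and $F(1)=1$. ∎

**Remark 4.** For $3/4\le\sigma\le1$, we have $F(\sigma)=1+\log(2\sigma-1)$. In the iterated limit, a proportion $\log2$ of the eigenvalues therefore exceeds $n^{3(d-1)/4}$ in modulus, and the median exponent is $(1+\exp(-1/2))/2\approx0.803$. For comparison, the inclusion discs of [14, Proposition 5.1] have radius $(n^{d-1}-1)H$ for $d\ge n$, which corresponds to the endpoint $\sigma=1$.

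**Remark 5.** The proof of Theorem 5.4 uses only the arrangement. It therefore applies to every $f$ for which all $c_y$ are nonzero for all large $n$, such as $f(k)=k^\beta$ with real $\beta\ne0$.

## 6. Conclusions

For a fixed set and function, the polyadic decomposition of a join tensor determines the limit of its eigenvalue distribution as the order grows. Outside a vanishing proportion, the eigenvalues approach one of the numbers (2) or escape to infinity, and the masses and exponential rates are described by a random basis of the forms in the decomposition. For LCM tensors, the exponents of growth have the same limit law as $\log\sqrt{nP^+(i)}/\log n$ for a random integer $i\le n$.

Our arguments give no rate of convergence in $d$, and Theorem 5.4 is proved only with the limits taken in the stated order. It remains open how fast $d$ must grow with $n$ for the same law to hold, and what the distribution is for fixed $d$ and large $n$. The real eigenvalues also require a separate study, since a set of vanishing proportion is not detected by a limit law.
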